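# Optimal High-Confidence Widths for Reference-Calibrated Location Inference, and a Sharp Limit on the Skewness Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Zabolotnii (2026) narrows a confidence sequence for a location by a factor $\sqrt{g_2}$ when four error moments are known, and recovers part of this gain from a reference sample. We determine the smallest width that any procedure can obtain from such a sample. The errors are i.i.d. and lie strictly within a known bound on a $p$th moment. The stream length $n$ and reference size $N$ grow proportionally, and the level $\alpha$ tends to zero with $\log(1/\alpha)=o(N)$. For coverage conditional on the reference, the optimum is Zabolotnii's width function with sharpened parameters, so its cutoff is an information limit. For marginal coverage there is no cutoff. If the samples share only their variance, the governing coefficient is $g_2$ for $p>4$, and no gain is possible for $2<p<4$. If they share their law, Fisher information governs the width for every $p\ge2$. Sequences with finite-sample coverage attain all these constants. Finally, in the worst case over laws with skewness $\gamma_3$ and excess kurtosis at most $\gamma_4$, even knowing the law cannot divide $g_2$ by more than $(\gamma_4+6)/(\gamma_4+2)$. This factor is sharp for every $\gamma_4$.

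## 1 Introduction

An anytime-valid interval for a location can be shortened by using the shape of the error law. With known variance $\sigma^2$, skewness $\gamma_3$ and excess kurtosis $\gamma_4$, the e-process of Zabolotnii (2026) multiplies the local first-order width by $\sqrt{g_2}$, where
$$g_2=1-\frac{\gamma_3^2}{\gamma_4+2}.$$
That paper also estimates the moments from $N$ reference observations under an eighth-moment envelope. Its Proposition 4 gives the resulting width ratio in the form
$$u_g(\rho)=\begin{cases}(1-g)\rho+\{g(1-(1-g)\rho^2)\}^{1/2},&0\le\rho\le1,\\ 1,&1<\rho\le\infty,\end{cases}\tag{1}$$
with $\rho$ of order $(n/N)^{1/2}$. The ratio approaches $\sqrt{g_2}$ only for $N\gg n$, and the gain ends at a finite value of $n/N$. These statements describe one construction. We ask which of them hold for all procedures.

Theorem 1 answers this for i.i.d. errors, proportional sample sizes and a vanishing error level. The function (1) is exactly optimal when coverage must hold conditionally on most reference samples. Under ordinary coverage, the calibration loss is $O(n/N)$ and the cutoff disappears. The envelope can also be weakened. The critical moment order is four when the samples share only their variance. When they share their law, any order above two gives the same optimum. For every skewed law with a finite fourth moment, that optimum is below $\sqrt{g_2}$ once $N/n$ exceeds a finite constant.

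We then ask how far below $g_2$ a guarantee stated in terms of skewness and kurtosis can go. Theorem 2 shows that the largest possible improvement factor is $(\gamma_4+6)/(\gamma_4+2)$. For $\gamma_4\ge0$ this is at most $\sqrt3$ in width. Theorem 3 gives the same bound on the worst-case growth of every e-variable at every shift. It also gives a quartic e-factor that approaches the bound for nearly two-point errors, without a reference.

Section 2 places these results among earlier work. Section 3 constructs the confidence sequences, and Section 4 computes their growth. Section 5 proves optimality. Section 6 treats the worst case for given skewness and kurtosis. Sections 7 and 8 evaluate the constants and delimit the claims.

## 2 Relation to existing calibration and efficiency results

Fisher-efficient estimation of a two-sample shift goes back to Stein (1956) and Beran (1974). Our marginal constants have the form of efficiency bounds in that tradition, with the added constraint that the errors have mean zero. That theory does not give finite-sample, time-uniform coverage. Our lower bound moves a training sample and a test sample toward one common law, an idea familiar from Gutman (1989).

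The two coverage guarantees are distinguished in conformal prediction (Vovk, 2012). Kuang and Xia (2026) construct fixed-reference sequential tests with the marginal guarantee and contrast them with calibration-conditional tests. Zabolotnii's transfer principle, like the device of Berger and Boos (1994), uses a confidence region for the nuisance parameter. It yields the conditional guarantee. We know of no earlier determination of the optimal location width under that guarantee.

E-factors that are affine in moment constraints are standard (Agrawal, Juneja and Koolen, 2021; Larsson, Ramdas and Ruf, 2025). Van Parys and Zwart (2026) obtain optimal one-sample error exponents over moment classes. Moment bounds on Fisher information, including $I\ge1/(\sigma^2g_2)$, are known (Jarrett, 1984; Stein, Mezghani and Nossek, 2014). Section 6 proves a sharp converse to that bound. It uses the moment-matching normal mixture of Lindsay (1989) and an elementary inequality from Delyon (2009).

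## 3 Calibrated e-processes

We observe a stream $X_t=m+\varepsilon_t$ and a reference $Y_i=m'+\varepsilon_i'$, $i\le N$. The two error sequences are independent. Each is i.i.d. with a law in
$$\mathcal P=\Big\{Q:\int x\,dQ=0,\ \int|x|^p\,dQ\le K\Big\},$$
where $p\ge2$ and $K$ are known. In the *shared-law model* the two laws are equal. In the *shared-variance model* only their variances must be equal. The reference location $m'$ may be known or unknown.

For sets $C_n$ computed from $Y$ and $X_1,\dots,X_n$, let
$$\operatorname{err}(Y)=\mathbb P(m\notin C_n\text{ for some }n\mid Y).$$
*Marginal coverage* means $\mathbb E\operatorname{err}(Y)\le\alpha$. *Conditional coverage* means $\mathbb P\{\operatorname{err}(Y)>\alpha\}\le\delta$. Each must hold throughout the model.

We use scores $(x,\psi(x)-\theta)$, with $\psi$ in a countable dictionary $\mathcal D$ and $\theta\in\Theta$.

- In the shared-law model, $\Theta=[-1,1]$. The dictionary consists of $\tanh$ and of smooth compactly supported functions bounded by one. Scalar multiples of the latter are required to be dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$.
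- In the shared-variance model with $p>4$, take $\mathcal D=\{x^2\}$ and $\Theta=[0,K^{2/p}]$.
- In the shared-variance model with $2<p<4$, take $\mathcal D=\{0\}$ and $\Theta=\{0\}$.

Put $L=\log(1/\alpha)$ and $b=(L/N)^{1/2}$. For rational $q=(q_1,q_2)$ and rational $\zeta\ge0$, define
$$e_{q,\zeta}(x;\theta)=1+b\{q_1x+q_2(\psi(x)-\theta)\}+b^2\zeta(|x|^p-K).\tag{2}$$
Replace this factor by $1$ if it is negative anywhere on $\mathbb R\times\Theta$. Fix positive weights $w_{q,\zeta}$ and $\pi_\psi$, each family summing to one and independent of $N,\alpha,\delta$. Set
$$S_n^\psi(\mu,\theta)=\sum_{q,\zeta}w_{q,\zeta}\prod_{t\le n}e_{q,\zeta}(X_t-\mu;\theta),\qquad R^\psi(\mu',\theta)=\sum_{q,\zeta}w_{q,\zeta}\prod_{i\le N}e_{q,\zeta}(Y_i-\mu';\theta).$$

The marginal sequence retains $\mu$ if, for every $\psi$, some pair $(\mu',\theta)$ satisfies
$$R^\psi(\mu',\theta)\,S_n^\psi(\mu,\theta)<1/(\pi_\psi\alpha).\tag{3}$$
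The conditional sequence instead requires
$$R^\psi(\mu',\theta)<1/(\pi_\psi\delta),\qquad S_n^\psi(\mu,\theta)<1/(\pi_\psi\alpha).\tag{4}$$
When $m'$ is known, only $\mu'=m'$ is allowed. The events defined by these projections are analytic, hence measurable after completion.

**Proposition 1 (Finite-sample validity).** For every $N$, rule (3) has marginal coverage and rule (4) has conditional coverage.

*Proof.* In either model, $\theta=\mathbb E\psi(\varepsilon)=\mathbb E\psi(\varepsilon')$ belongs to $\Theta$. At this value and the true locations, every factor has mean at most one. Hence $\mathbb ER^\psi\le1$, and $S_n^\psi$ is a nonnegative supermartingale, independent of $Y$, with $S_0^\psi=1$.

By Ville's inequality, given $Y$, condition (3) ever fails with probability at most $\pi_\psi\alpha R^\psi$. Take expectations and sum over $\psi$. In (4), the first condition fails with probability at most $\pi_\psi\delta$. The second ever fails with conditional probability at most $\pi_\psi\alpha$. Sum over $\psi$ again. ∎

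## 4 Growth geometry

Limits involving $N$ are taken in the regime
$$N\to\infty,\quad \frac nN\to\tau\in(0,\infty),\quad L\to\infty,\quad \frac LN\to0,\quad\frac{\log(1/\delta)}L\to\kappa\in(0,\infty).\tag{5}$$
The divergence of $L$ may be arbitrarily slow. We evaluate procedures when both error laws equal a fixed $P\in\mathcal P$ with variance $\sigma^2>0$. Write
$$V=\begin{cases}\sigma^2,&p>2,\\(\sigma^2+K)/2,&p=2,\end{cases}\qquad a=\Big(\frac{2VL}n\Big)^{1/2},\qquad J_k(x,y)=x^2+(kx-y)^2.$$

For $\psi\in\mathcal D$ and $\gamma>0$, put $\beta=\mathbb E\psi'(\varepsilon)$. Define a positive definite matrix $\Sigma$ and a number $k\ge0$ by
$$\Sigma=\begin{pmatrix}V&\operatorname{Cov}(\varepsilon,\psi(\varepsilon))\\ \operatorname{Cov}(\varepsilon,\psi(\varepsilon))&\operatorname{Var}\psi(\varepsilon)+\gamma\end{pmatrix},\qquad 1+k^2=V\,(1,\beta)\Sigma^{-1}(1,\beta)^\top.\tag{6}$$

**Lemma 1 (Uniform growth).** There is an affine function $y=y_N(\theta)$ such that, for each $A<\infty$, uniformly in $x\in\mathbb R$ and $\theta\in\Theta$,
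$$L^{-1}\log S_n^\psi(m-ax,\theta)\ge\min\{A,J_k(x,y)\}-o_P(1),$$
$$L^{-1}\log R^\psi(m'-ax,\theta)\ge\min\{A,J_k(x,y)/\tau\}-o_P(1).$$
In the shared-law model with $p>2$, this also holds under error laws $P_N\in\mathcal P$ converging weakly to $P$.

*Proof.* Let $M$ be $n$ or $N$, so that $Mb^2\asymp L$. The residuals are $\varepsilon_t+d$ with $d=ax$. Put
$$\phi_t=(\varepsilon_t,\ \psi(\varepsilon_t)-\mathbb E\psi)^\top,\qquad z=(d,\ \beta d+\mathbb E\psi-\theta)^\top.$$

Fix $q$ and $\zeta>\zeta_0$, where $\zeta_0=q_1^2/4$ if $p=2$ and $\zeta_0=0$ otherwise. For $p=2$, the infimum of (2) is at least $1-q_1^2/(4\zeta)-O(b)$. In the other cases it is at least $1-o(1)$, because $\inf_{s\ge0}(b^2\zeta s^r-Cbs)\to0$ for $r>2$. Here $r=p$ for bounded $\psi$, and $r=p/2$ for $\psi=x^2$. So eventually $e_{q,\zeta}\ge\eta$ for some $\eta\in(0,1)$.

For $T\ge0$, define
$$U_t=b\{q_1(\varepsilon_t+d)+q_2(\psi(\varepsilon_t+d)-\theta)\}+b^2\zeta\{(|\varepsilon_t+d|\wedge T)^p-K\}.$$
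The log-factor is at least $\ell(U_t)$, where
$$\ell(s)=\log\max(\eta,1+s)\ge s-s^2/2-C_\eta s^2\min(1,|s|).$$

First restrict to a box $|d|\le H_1b$, $|\theta-\mathbb E\psi|\le H_2b$. There $U_t=b\,q^\top\phi_t+O(b^2)(1+|\varepsilon_t|)$. The average of the $\phi_t$ is $O_P(M^{-1/2})=o_P(b)$. Since $\|\phi_t\|^2$ is integrable, the averaged remainder in the bound for $\ell$ is $o_P(b^2)$. Taylor's formula, with $\psi''$ bounded, and the law of large numbers give, uniformly on the box,
$$\frac1M\sum_{t\le M}\ell(U_t)\ge b\,q^\top z-\frac{b^2}2q^\top\operatorname{Cov}(\phi)\,q-b^2\zeta\{K-\mathbb E(|\varepsilon|\wedge T)^p\}-o_P(b^2).\tag{7}$$
As $T\to\infty$ and $\zeta\downarrow\zeta_0$, the term containing $\zeta$ tends to $-b^2q_1^2(V-\sigma^2)/2$. Finitely many rational $q$ approximate the bounded set of vectors $\Sigma^{-1}z/b$ to any prescribed accuracy. Their log-weights are $o(L)$. The log-mixture is therefore at least $Mz^\top\Sigma^{-1}z/2-o_P(L)$ on the box.

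For $|d|>H_1b$, take $q=(\operatorname{sign}d,0)$, $\zeta=1$ and $T=0$. Then $\ell(U_t)$ is monotone in $d$ and does not involve $\theta$. Applying (7) at $|d|=H_1b$ bounds the log-mixture below by $Mb^2(H_1-C)-o_P(L)$, with $C$ independent of $H_1$.

For the remaining points outside the box, take $q=(0,\operatorname{sign}(\mathbb E\psi-\theta))$. Monotonicity in $\theta$ gives the bound $Mb^2(H_2-|\beta|H_1-C)-o_P(L)$. Choose $H_1$ and then $H_2$ so that both main terms exceed $AL$.

The Schur complement formula gives $nz^\top\Sigma^{-1}z/2=LJ_k(x,y)$, with $y$ affine in $\theta$. This proves both inequalities. Under $P_N$, take $\mathbb E\psi$ under $P_N$ and the other constants under $P$. The envelope makes $\varepsilon^2$ uniformly integrable, so the same estimates hold. ∎

Put $g=1/(1+k^2)$. A reference of known location contributes $J_k(0,y)=y^2$. With unknown location it contributes $\min_xJ_k(x,y)=gy^2$. Write $j=1$ and $j=g$ in these two cases. Rules (3) and (4) lead respectively to the constraints
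$$J_k(x,y)+jy^2/\tau\le1,\tag{8}$$
$$J_k(x,y)\le1,\qquad jy^2/\tau\le\kappa.\tag{9}$$

**Lemma 2 (Width constants).** The largest $|x|$ for which some $y$ satisfies the relevant constraint is $W(g)$, given by

| Reference location | Marginal coverage | Conditional coverage |
|---|---|---|
| known | $\sqrt{\dfrac{g(1+\tau)}{1+g\tau}}$ | $u_g\Big(\sqrt{\dfrac{\kappa\tau g}{1-g}}\Big)$ |
| unknown | $\sqrt{\dfrac{g+\tau}{1+\tau}}$ | $u_g\Big(\sqrt{\dfrac{\kappa\tau}{1-g}}\Big)$ |

Each expression is continuous and nondecreasing in $g\in[0,1]$.

*Proof.* The case $k=0$ is immediate. Otherwise take $x\ge0$ and write $y=k\nu$.

The left side of (8) is minimized at $\nu=x\tau/(j+\tau)$, with value $x^2\{1+k^2j/(j+\tau)\}$. This gives the marginal column.

In (9) the best choice is $\nu=\min(x,\rho)$, where $\rho^2=\kappa\tau/(jk^2)$. The boundary equation is $gx^2+(1-g)(x-\rho)_+^2=g$, whose positive root is $u_g(\rho)$.

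Both $k^2$ and $jk^2$ decrease with $g$. Hence the feasible set of pairs $(x,\nu)$ grows with $g$. Continuity follows from the formulas. ∎

## 5 Optimal calibrated location inference

Define Fisher information by
$$I(P)=\sup_{\psi\in C_c^1}\{2\mathbb E\psi'(\varepsilon)-\mathbb E\psi(\varepsilon)^2\}.$$
It is finite exactly when $P$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals that integral (Huber, 1981, Theorem 4.2). In that case $\sqrt f$ has an $L^2$ derivative with squared norm $I/4$. Always $I\ge1/\sigma^2$.

**Theorem 1 (Optimal width).** Let both error laws be a centered $P$ with $\sigma^2>0$ and $\mathbb E|\varepsilon|^p<K$. Set

- $g=1/\{VI(P)\}$ in the shared-law model with $p\ge2$, where $g=0$ if $I(P)=\infty$;
- $g=g_2$ in the shared-variance model with $p>4$, assuming that $P$ has at least three support points;
- $g=1$ in the shared-variance model with $2<p<4$.

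In regime (5), the following hold in each of the four settings of Lemma 2.

(i) For every $x>W(g)$, the sequence of Section 3 satisfies
$$\mathbb P(C_n\subset[m-xa,m+xa])\to1.$$

(ii) For every $0<x<W(g)$, any procedures with the required coverage satisfy
$$\mathbb P(m-xa\in C_n\text{ and }m+xa\in C_n)\to1.$$

The construction does not depend on $P$ or $\tau$. The competitors in (ii) may depend on both, and the proof uses their coverage only at time $n$.

*Proof of (i).* Fix $\psi$ and $\gamma$, and apply Lemma 1 with $A>1+\kappa$. Every retained value $m-ax$ satisfies (8) or (9), with the right sides multiplied by $1+o_P(1)$. By homogeneity and Lemma 2,
$$|x|\le W\{1/(1+k^2)\}+o_P(1).$$

In the shared-law model, (6) gives $1+k^2\ge V\beta^2/(\operatorname{Var}\psi+\gamma)$. By density of the dictionary, the supremum of this over $\psi$ and $\gamma$ is at least $VI$. For $\psi=x^2$ we have $\beta=0$, and $1+k^2\to1/g_2$ as $\gamma\to0$. For $\psi=0$ we have $k=0$. Continuity and monotonicity of $W$ finish the proof.

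*Proof of (ii).* We construct a member of the model, with location $m\mp xa$, that the data cannot rule out.

*Step 1: choice of shifts.* Suppose $g>0$ and put $k^2=1/g-1$. The optimizers in Lemma 2 satisfy $0\le\nu\le x$. Since $x<W(g)$, homogeneity and continuity provide $\nu\in(0,x)$ for which $(x,k\nu)$ satisfies (8) or (9) strictly. Let $x'=0$ for a known reference location, and $x'=(1-g)\nu$ otherwise. Then $J_1=J_k(x,k\nu)$ and $J_0=J_k(x',k\nu)=jk^2\nu^2$ satisfy
$$J_1+J_0/\tau<1\ \text{ (marginal)},\qquad J_1<1,\ \ J_0/\tau<\kappa\ \text{ (conditional)}.\tag{10}$$
If $g=0$, only an unknown reference location needs treatment. Then (10) holds with $x'=\nu=x$ and $J_0=J_1=x^2$.

Put $(d,c,v)=\pm a(x,x',\nu)$. At the candidate locations $m-d$ and $m'-c$, the residuals have laws $P_d$ and $P_c$, where $P_d$ is the law of $\varepsilon+d$.

*Step 2: change of measure.* Say that $Q$ has *cost at most $J$* against $P_d$ if $P_d\ll Q$ and some function $\Lambda\ge\log(dP_d/dQ)$ has, under $P_d$, mean at most $(J+o(1))L/n$ and second moment $O(L/n)$. By Chebyshev's inequality, the log-likelihood ratio of $n$ observations is then at most $JL+o_P(L)$. For $N$ observations it is at most $JL/\tau+o_P(L)$.

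Suppose the model contains error laws $(Q,Q')$ whose costs against $(P_d,P_c)$ are close enough to $(J_1,J_0)$ to preserve (10). For any event $E$,
$$\mathbb P(E)\le\mathbb P\{\log(d\mathbb P/d\mathbb Q)>s\}+e^s\,\mathbb Q(E).\tag{11}$$

Under marginal coverage, apply (11) to $E=\{m-d\notin C_n\}$, with $s=(1-\eta)L$ and $\eta>0$ small. Since $\mathbb Q(E)\le e^{-L}$, we obtain $\mathbb P(E)\to0$.

Under conditional coverage, let $E_0$ be the set of reference samples whose conditional error under the candidate model exceeds $\alpha$. Then $\mathbb Q(E_0)\le\delta$. Applying (11) to the reference, with $s=(\kappa-\eta)L$, gives $\mathbb P(E_0)\to0$. Applying it to the stream gives $\mathbb P(E\mid Y)\to0$ uniformly over $Y\notin E_0$.

Both signs of $d$ are allowed, so it remains to construct $Q$ and $Q'$. Below, $h_T$ denotes clipping to $[-T,T]$.

*Step 3: shared law.* Choose $t\in(0,1)$, independent of $N$, with $v=(1-t)c+td$. Put $B=(1-t)P_c+tP_d$ and $h=h_T-\int h_T\,dB$. Write $v_1=v\sigma^2/V$ and $v_2=v-v_1$, and define
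$$Q=Q'=(1-\pi)(1+\xi h)B+\pi\delta_{z_0}.$$
For $p>2$, take $\pi=0$. For $p=2$, fix $0<K'<K-\sigma^2$ and take $\pi=v_2^2/K'$ and $z_0=-K'/v_2$. Choose $\xi$ to make $Q$ centered. This gives
$$\xi=-\frac{v_1}{\operatorname{Cov}(\varepsilon,h_T(\varepsilon))}+o(a).$$
Since $h$ is bounded, $Q$ is eventually a probability law. Its $p$th absolute moment tends to $\mathbb E|\varepsilon|^p$ for $p>2$, and to $\sigma^2+K'$ for $p=2$. Thus $Q\in\mathcal P$ eventually.

Let $r=dP_d/dB$ and
$$\Lambda=\log r-\log(1+\xi h)-\log(1-\pi).$$
Suppose first that $I<\infty$. In terms of densities,
$$(r-1)\sqrt{f_B}=(1-t)(\sqrt{f_d}-\sqrt{f_c})\,\frac{\sqrt{f_d}+\sqrt{f_c}}{\sqrt{f_B}}.$$
The last ratio is bounded and tends to $2$ on $\{f>0\}$. The functions $(\sqrt{f_d}-\sqrt{f_c})/(d-c)$ converge in $L^2$ to $-(\sqrt f)'$, which vanishes almost everywhere on $\{f=0\}$. Also, $(r\log r-r+1)/(r-1)^2$ lies in $[0,1]$ and tends to $1/2$ on $\{f>0\}$. Consequently
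$$\int\log r\,dP_d=\tfrac12(d-v)^2I+o(a^2).$$
The inequality $r\log^2r\le(r-1)^2$ shows that $\Lambda$ has second moment $O(a^2)$. Moreover,
$$\int h\,dP_d=(d-v)P(|\varepsilon|<T)+o(a).$$

Expand the other two logarithms in $\Lambda$. With $T$ large and $K'$ close to $K-\sigma^2$, the mean of $\Lambda$ is, up to an arbitrarily small multiple of $a^2$,
$$\frac{(d-v)^2I}2+\frac{v(d-v)}V+\frac{v^2\sigma^2}{2V^2}+\frac{v^2(V-\sigma^2)}{2V^2}=\frac{d^2+k^2(d-v)^2}{2V}=\frac{J_1L}n.$$
Exchanging $c$ and $d$ gives the reference cost $J_0$. If $I=\infty$, then $c=d=v$ and $r=1$. The terms containing $d-v$ are absent, and both costs are arbitrarily close to $x^2$.

*Step 4: shared variance, $p>4$.* Let $F=\operatorname{Cov}\{(\varepsilon,\varepsilon^2)^\top\}$, which is positive definite. By the Schur complement formula, there is $\theta=\sigma^2+O(a)$ such that $nz^\top F^{-1}z/(2L)$ equals $J_1$ at $z=(d,\sigma^2-\theta)^\top$ and $J_0$ at $z=(c,\sigma^2-\theta)^\top$.

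Let $h$ be $(h_T,h_T^2)^\top$ centered under $P_d$, and put $Q=(1+\xi^\top h)P_d$. This law has mean zero and variance $\theta$ exactly when
$$G\xi=-(d,\ \sigma^2+d^2-\theta)^\top,$$
where $G$ is the cross-covariance of $(x,x^2)^\top$ and $h$ under $P_d$. Both $G$ and $\operatorname{Cov}(h)$ tend to $F$ as $N\to\infty$ and then $T\to\infty$. For large fixed $T$ we therefore have $\xi=O(a)$, and $Q\in\mathcal P$ eventually.

The function $\Lambda=-\log(1+\xi^\top h)$ has mean $\xi^\top\operatorname{Cov}(h)\xi/2+o(a^2)$ and second moment $O(a^2)$. So the cost is arbitrarily close to $J_1$. Construct $Q'$ from $P_c$ in the same way, with the same $\theta$.

*Step 5: shared variance, $2<p<4$.* Here $c=0$, $J_1=x^2$ and $J_0=0$. The tilt of Step 3, applied with $B=P_d$, gives a centered stream law. Its cost is arbitrarily close to $x^2$ and its variance is $\sigma^2+O(a)$. Start with $P$ itself as the reference law.

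Mix each of these two laws with a symmetric pair of atoms of total mass $\pi=a^{2+\eta}$. Place the atoms so that both variances become $\sigma^2+Ca$, for a large constant $C$. Their squared positions are $O(a/\pi)$. They contribute $O(a^{p/2}\pi^{1-p/2})$ to the $p$th moment, which tends to zero for small $\eta>0$ because $p<4$. They add only $-\log(1-\pi)=o(a^2)$ to $\Lambda$, so the costs are unchanged. ∎

With a reference of known location, the envelope can be dropped altogether.

**Corollary 1 (No envelope).** Suppose $m'$ is known and coverage is required for every common error law, with no moment restriction. In regime (5), at each centered $P$ with $0<\sigma^2<\infty$, the optimal half-widths in the sense of Theorem 1 are
$$\Big\{\frac{2L}{I}\Big(\frac1n+\frac1N\Big)\Big\}^{1/2}\quad\text{and}\quad\Big(\frac{2L}{nI}\Big)^{1/2}+\Big(\frac{2\log(1/\delta)}{NI}\Big)^{1/2},$$
up to $o(b)$, for marginal and conditional coverage respectively.

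*Proof.* For the lower bound, apply Theorem 1(ii) with $p=2$ and let $K\to\infty$.

For the upper bound, use only factors with $q_1=\zeta=0$. Proposition 1 then needs no moments. Each such factor is eventually at least $1/2$, so (7) still holds. The constant factor bounds both mixtures below by a positive constant.

As in Lemma 1, the reference confines each $\vartheta=\theta-\mathbb E\psi$ to $O(b)$. For $\psi=\tanh$ we have $\beta>0$, so monotonicity in $d$ and (7) confine every retained shift to $O(b)$. On this range, for each $\psi$,
$$\log S_n^\psi\ge\frac{n(\beta d-\vartheta)^2}{2\Sigma_{22}}-o_P(L),\qquad\log R^\psi\ge\frac{N\vartheta^2}{2\Sigma_{22}}-o_P(L).$$
Eliminating $\vartheta$ from (3) or (4) gives the stated bounds with $\beta^2/\Sigma_{22}$ in place of $I$. Optimize over $\psi$ and $\gamma$. ∎

## 6 The worst case for given skewness and kurtosis

Fix $\gamma_3,\gamma_4$ with $\Delta=\gamma_4+2-\gamma_3^2>0$, so that $g_2=\Delta/(\gamma_4+2)$. Let $\mathcal M$ contain the laws with mean zero, variance one, third moment $\gamma_3$ and fourth moment at most $\gamma_4+3$. Define
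$$g_*=\sup_{P\in\mathcal M}\frac1{I(P)},\qquad\Gamma=\frac{\gamma_4+6}{\gamma_4+2}.$$
In this section put $c=\gamma_3/2$, $r=(1+c^2)^{1/2}$ and $y=(x-c)/r$. The polynomial
$$\omega(x)=x^2-\gamma_3x-1=r^2(y^2-1)$$
satisfies $\mathbb E\omega=\mathbb E(y\omega)=0$ and $\mathbb E\omega^2\le\Delta$ throughout $\mathcal M$.

**Theorem 2 (Sharp limit on the improvement).** The supremum defining $g_*$ is attained, and
$$g_2/\Gamma<g_*\le g_2.$$
The second inequality is strict unless $\gamma_3=0$ and $\gamma_4\ge0$. For each fixed $\gamma_4>-2$, we have $g_*/g_2\to1/\Gamma$ as $\Delta\to0$.

*Proof.* The class $\mathcal M$ is weakly compact, and $I$ is a supremum of weakly continuous functions. This gives attainment.

For the first inequality, let $P^\circ$ be the law of $Z+\sqrt{1-s}\,G$. Here $G$ is standard normal, and $Z$ is an independent centered two-point variable with variance $s$ and third moment $\gamma_3$. The excess kurtosis of $P^\circ$ is $\gamma_3^2/s-2s^2$. Some $s\in(0,1)$ makes this equal to $\gamma_4$, except when $\gamma_3=0$ and $\gamma_4\ge0$. In that case take $s=0$ and $Z=0$. In all cases $P^\circ\in\mathcal M$ and $\gamma_3^2=s\gamma_4+2s^3$. Therefore
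$$g_2=(1-s)\,\frac{\gamma_4+2+2s+2s^2}{\gamma_4+2}<(1-s)\Gamma.\tag{12}$$
Convexity of Fisher information gives $I(P^\circ)\le1/(1-s)$. Hence $g_*>g_2/\Gamma$.

Now let $P\in\mathcal M$ have finite information and density $f$. Let $\psi$ be locally Lipschitz, with $\psi$ and $\psi'$ of at most quadratic growth. Integration by parts with a cutoff gives $\mathbb E\psi'=-\int\psi f'$. Thus
$$(\mathbb E\psi')^2\le I\,\mathbb E\psi^2.\tag{13}$$
For $\psi(x)=x-\gamma_3(x^2-1)/(\gamma_4+2)$, we have $\mathbb E\psi'=1$ and $\mathbb E\psi^2\le g_2$. So $1/I\le g_2$. Equality forces $f'=-\psi f/g_2$ almost everywhere. If $\gamma_3\ne0$, then $f$ is the exponential of a cubic, which is not integrable. If $\gamma_3=0$, then $f$ is standard normal, which requires $\gamma_4\ge0$. Attainment now gives the strict inequality.

For sharpness, take $\psi=\omega\,h_1(y)$, where $h_1$ clips to $[-1,1]$. Then $\mathbb E\psi^2\le\Delta$. We have $\psi'\ge2r$ for $|y|>1$, and $\psi'=2r+3\omega/r$ for $|y|<1$. The negative part of $\omega$ has mean $\mathbb E|\omega|/2\le\sqrt\Delta/2$. Hence (13) gives
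$$I\ge\frac{\gamma_3^2+4}{\Delta}\Big(1-\frac{3\sqrt\Delta}{\gamma_3^2+4}\Big)_+^2.$$
As $\Delta\to0$ with $\gamma_4$ fixed, the right side is $(1+o(1))\Gamma/g_2$. ∎

The law $P^\circ$ also gives a finite-sample obstruction. Adding independent copies of $Z$ to $N(m,1-s)$ observations reproduces its stream. Any confidence sequence for that stream, even one that knows $P^\circ$, therefore yields a randomized Gaussian confidence sequence with the same coverage and widths.

**Corollary 2 (Minimax calibrated width).** Consider the shared-law model with $2<p\le4$ and $K>(\gamma_4+3)^{p/4}$, in regime (5). For $x>W(g_*)$, the conclusion of Theorem 1(i) holds uniformly over $P\in\mathcal M$. No valid procedure has this property for $0<x<W(g_*)$.

*Proof.* All of $\mathcal M$ lies strictly within the envelope. Every sequence in $\mathcal M$ has a subsequence converging weakly to some $P\in\mathcal M$. By the last assertion of Lemma 1, the proof of Theorem 1(i) applies along it, with $g=1/I(P)\le g_*$. This proves uniformity. For the converse, apply Theorem 1(ii) at a law attaining $g_*$. ∎

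The factor $\Gamma$ also governs e-variables that use moments alone. Define the best guaranteed growth at shift $d$ by
$$G_*(d)=\sup_e\inf_{P\in\mathcal M}\mathbb E_P\log e(\varepsilon+d).$$
The supremum runs over functions $e\ge0$ with $\mathbb E_Qe\le1$ for all $Q\in\mathcal M$.

**Theorem 3 (Global growth bound).** For every $d$,
$$G_*(d)\le\Gamma\,\frac{d^2}{2g_2}.\tag{14}$$
Fix $\gamma_4$, and let $\Delta\to0$ with $d>0$, $d/\Delta\to\infty$ and $d^2/\Delta\to0$. Then the ratio of the two sides of (14) tends to one. For suitable $\lambda>0$, this limit is attained by the quartic e-factor
$$e_\lambda=\frac{1+\lambda y\omega+(\lambda^2/3+\lambda/r^2)\,\omega^2}{1+(\lambda^2/3+\lambda/r^2)\,\Delta}.$$

*Proof.* By Jensen's inequality, the growth of any e-variable under $P^\circ_d$ is at most $\mathrm{KL}(P_d^\circ\|P^\circ)$. By data processing this is at most $d^2/\{2(1-s)\}$. Now (12) gives (14).

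For the construction we use Delyon's inequality $1+h+h^2/3\ge\exp(h-h^2/6)$. It holds because the difference of the logarithms vanishes at zero and has derivative $h^3/\{9(1+h+h^2/3)\}$.

Set $h=\lambda\omega$ where $y\ge0$, and $h=-\lambda\omega$ elsewhere. Since $\big||y|-1\big|\le|y^2-1|$, we have $|h-\lambda y\omega|\le\lambda\omega^2/r^2$. The numerator of $e_\lambda$ is therefore at least
$$1+h+h^2/3\ge\exp\{\lambda y\omega-(\lambda^2/6+\lambda/r^2)\omega^2\}.$$
So $e_\lambda$ is positive. The moment identities for $\omega$ show that its mean is at most one on $\mathcal M$.

At $x=\varepsilon+d$, direct expansion gives
$$\mathbb E(y\omega)=A_d:=\frac{2r^2d-3cd^2+d^3}r,\qquad\mathbb E\omega^2\le\Delta_d:=\Delta+4r^2d^2-4cd^3+d^4.$$
Thus, for every $P\in\mathcal M$,
$$\mathbb E_P\log e_\lambda(\varepsilon+d)\ge\lambda\Big(A_d-\frac{\Delta+\Delta_d}{r^2}\Big)-\lambda^2\,\frac{2\Delta+\Delta_d}6.$$
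In the stated limit, the bracket is $(1+o(1))2rd$ and $\Delta_d\sim\Delta$. The choice $\lambda=2rd/\Delta$ gives growth at least $(1+o(1))2r^2d^2/\Delta$. Since $4r^2\to\gamma_4+6$, this equals $(1+o(1))\Gamma d^2/(2g_2)$. ∎

In this limit the growth per observation tends to zero, and the normal equations of Zabolotnii (2026) give the value $(1+o(1))d^2/(2g_2)$. That local value is therefore not uniformly optimal over moment specifications. The exact improvement factor is $\Gamma$, which equals three at $\gamma_4=0$.

## 7 Discussion

The two guarantees differ in how evidence is counted. Under marginal coverage, a false location must explain both samples within one likelihood budget, as in (8). Under conditional coverage it has a separate budget for each, as in (9). Once the reference budget covers the entire required change of shape, the reference adds nothing. With unknown reference location and $\delta=\alpha$, this happens for every law in Theorem 1 as soon as $\tau\ge1$.

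The large-sample form of Zabolotnii's width law is $u_{g_2}(\rho)$ with $\rho^2=(\gamma_4+3)\kappa\tau/\gamma_3^2$, if the cost of splitting the reference is ignored. In the shared-variance model with $p>4$, Theorem 1 replaces $\gamma_4+3$ by $\gamma_4+2$ for an unknown reference location, and by $\gamma_4+2-\gamma_3^2$ for a known one. No further improvement is possible there under conditional coverage.

Table 1 evaluates the formulas for a centered lognormal law with log-scale standard deviation $s=0.4$. Here $\sigma^2I=(e^{s^2}-1)e^{3s^2}(1+s^{-2})=2.033$ and $\sqrt{g_2}=0.817$. With a shared law and marginal coverage, a reference as long as the stream already improves on $\sqrt{g_2}$.

**Table 1.** Limiting width ratios for a known reference location, $p>4$ and $\kappa=1$.

| $n/N$ | Earlier width law | Shared variance, conditional | Shared variance, marginal | Shared law, conditional | Shared law, marginal |
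|---|---|---|---|---|---|
| 0.01 | 0.875 | 0.862 | 0.819 | 0.750 | 0.703 |
| 0.1 | 0.966 | 0.938 | 0.830 | 0.842 | 0.718 |
| 1 | 1 | 1 | 0.895 | 0.9999 | 0.812 |
| 10 | 1 | 1 | 0.978 | 1 | 0.956 |

The Gamma(2), Pareto and zero-inflated laws in Zabolotnii's simulations have infinite Fisher information. With a shared law and a known reference location, their limiting width ratio is zero at every fixed $n/N$.

## 8 Limitations

Coverage holds at every sample size, but the optimal widths are leading-order statements in regime (5). They do not rank procedures at $\alpha=0.05$, and we make no claim about the computational cost of the countable mixtures. Convergence in Theorem 1 is for a fixed law. The only uniform width statement is Corollary 2.

Theorem 1 omits $p=2$ and $p=4$ in the shared-variance model, and it omits laws on the boundary of the envelope. Serially dependent references are not covered. The factor $\Gamma$ is approached near two-point laws. For other moment values, Theorem 2 bounds $g_*$ without giving it in closed form.

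## 9 Conclusion

For i.i.d. errors at high confidence, the value of a proportional reference sample is given by the four expressions of Lemma 2. The square-root loss and the cutoff in the earlier construction are consequences of conditional coverage. Its eighth-moment envelope is unnecessary. When the samples share their law, its constant $g_2$ can be improved for every skewed moment specification, but in the worst case by no more than the sharp factor $(\gamma_4+6)/(\gamma_4+2)$.
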